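\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Transformed $\ell_1$ Robust Principal Component Analysis:\\ An Elementary Proof of the Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Principal Component Analysis (RPCA) estimates a low-rank matrix from a noisy sample of its entries, some of which are corrupted. Zhao, Zhang, Wang and Lou bounded the Frobenius errors of an RPCA estimator that applies the transformed $\ell_1$ (TL1) penalty to both components. We give a short, self-contained proof of their bounds, in a sharper form and with explicit constants. The sparse part reduces to the observation that the prescribed tuning forces the sparse estimate to be zero. For the low-rank part, we obtain restricted strong convexity from Markov's inequality, with no peeling and no concentration inequality for empirical processes. The only results quoted are the matrix inequalities of Weyl, Mirsky and Golden--Thompson. The original statement omits an upper limit on the sample size and one factor of the sampling constant. We show by example that it is false without either.
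\end{abstract}

\noindent\textbf{Keywords:} Robust principal component analysis, Transformed $\ell_1$ regularization, Restricted strong convexity, Non-asymptotic upper bound.

\section{Introduction}

Many data matrices are close to low rank, apart from a few entries that are badly wrong. Robust Principal Component Analysis (RPCA) \cite{candes} models such a matrix as $L_0+S_0$, with $L_0$ of low rank and $S_0$ sparse. Klopp et al.~\cite{KLT} treated noisy, incomplete and non-uniformly sampled observations, using the nuclear norm and the $\ell_1$ norm as penalties. Zhao et al.~\cite{ZZWL} replaced both by the nonconvex transformed $\ell_1$ (TL1) penalty, extending earlier work on matrix completion \cite{ZWL}. Their main result, the pair of theorems in \cite[Section 3.1]{ZZWL}, bounds the Frobenius error of each component for all values of the TL1 parameters.

The proof in \cite{ZZWL} is the only one we know. It bounds the sparse error in two ways and carries that error through the analysis of the low-rank error. The spectral penalty is handled by subspace projections, a mean value argument and a lemma from \cite{ZWL}. The probabilistic estimates are taken from \cite{klopp,KLT,ZWL}. Chief among them is restricted strong convexity, a uniform lower bound on the sampled quadratic form. The usual proofs of such bounds \cite{NW,klopp,KLT} cut the set of matrices into shells (``peeling''), bound an expected supremum on each shell, apply a concentration inequality to that supremum, and sum the failure probabilities. Wainwright \cite[Chapter 10]{wainwright} and Liu and Weng \cite{LW} obtain a scale-invariant form by peeling in two norms at once.

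Most of these steps can be avoided. Our \textbf{contributions} are as follows.
\begin{enumerate}
\item \textbf{Sparse component:} Changing one entry of the estimate $\hat S$ shows that $\hat S=0$ with high probability. This gives the sparse error bound and removes all interaction between the two errors (see Theorem~\ref{thm:S}).
\item \textbf{Restricted strong convexity:} We subtract the nuclear norm inside a single supremum. Its expectation is then so small that Markov's inequality suffices, and the resulting bound has no additive remainder (see Lemma~\ref{lem:rsc}).
\item \textbf{Low-rank component:} One comparison of singular values gives both rates for the TL1 penalty, without projections or matrix derivatives (see Lemma~\ref{lem:pen} and Theorem~\ref{thm:L}).
\end{enumerate}
Section~\ref{sec:compare} recovers the bounds of \cite{ZZWL} and explains the two corrections that their statement requires.

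\section{Proposed approach}

\subsection{Problem setup}

We use the model of \cite{KLT,ZZWL}. Let $L_0,S_0\in\mathbb R^{m_1\times m_2}$, let $\tilde\I$ be the support of $S_0$, and let $\I$ be its complement. The data are pairs $(T_i,Y_i)$ with
\[
Y_i=\langle T_i,L_0+S_0\rangle+\sigma\xi_i,\qquad i=1,\dots,N,
\]
where $\sigma\ge0$ and each $T_i$ is one of the matrix units $E_{kl}=e_ke_l^\top$. The $\xi_i$ are i.i.d., centered, of unit variance, and independent of the $T_i$.

The indices are divided into two fixed sets $\Omega$ and $\tilde\Omega$, unknown to the statistician. For the $n$ \emph{uncorrupted} indices $i\in\Omega$, the $T_i$ are i.i.d.\ with a distribution $\Pi=(\pi_{kl})$ on the positions in $\I$. We put $\pi_{kl}=0$ on $\tilde\I$. The \emph{corrupted} indices $i\in\tilde\Omega$ visit each position of $\tilde\I$ once. This is the convention of \cite{ZZWL}, where $|\tilde\Omega|=|\tilde\I|$ and unobserved corruptions are set to zero. The set $\tilde\I$ is arbitrary. Throughout,
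\[
\|L_0\|_\infty\le\zeta,\qquad \|S_0\|_\infty\le\zeta,\qquad |\tilde\I|\le s_0 .
\]

\textbf{Notations:} Put $m=m_1\wedge m_2$, $d=m_1+m_2$ and $\beta=N/n$, so that $d\ge2$ and $m_1m_2\le d^2/4$. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, with $\sigma_j(A)=0$ for $j>m$. We write $\|A\|$, $\|A\|_*$, $\|A\|_F$ and $\|A\|_\infty$ for the spectral, nuclear, Frobenius and entrywise maximum norms, and $\|A\|_{L_2(\Pi)}^2=\sum_{k,l}\pi_{kl}A_{kl}^2$.

\subsection{Problem formulation}

For $a>0$ and $t\ge0$, let $f_a(t)=(a+1)t/(a+t)$. The two TL1 penalties are
\[
\Phi_a(A)=\sum_j f_a(\sigma_j(A)),\qquad \phi_a(A)=\sum_{k,l}f_a(|A_{kl}|).
\]
Given $a_1,a_2,\lambda_1,\lambda_2>0$, the estimator $(\hat L,\hat S)$ is any global minimizer of
\[
Q(L,S)=\frac1N\sum_{i=1}^N\big(Y_i-\langle T_i,L+S\rangle\big)^2+\lambda_1\Phi_{a_1}(L)+\lambda_2\phi_{a_2}(S)
\]
subject to $\|L\|_\infty\le\zeta$ and $\|S\|_\infty\le\zeta$. Besides $f_a(0)=0$, the error bounds use only two properties of TL1:
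\begin{equation}\label{eq:f}
|f_a(s)-f_a(t)|\le\frac{a+1}{a}|s-t|,\qquad\text{and}\qquad f_a(t)\ge\frac{a+1}{a+R}\,t\quad\text{for }0\le t\le R .
\end{equation}

\section{Theoretical properties}

The assumptions are those of \cite{ZZWL}, with constants $G,\nu\ge1$ and $c_1>0$.

\begin{assumption}\label{as1}
Every row sum and every column sum of $(\pi_{kl})$ is at most $G/m$.
\end{assumption}
\begin{assumption}\label{as2}
For all $(k,l)\in\I$, we have $1/(\nu|\I|)\le\pi_{kl}\le\nu/|\I|$.
\end{assumption}
\begin{assumption}\label{as3}
The noise satisfies $\E\exp(|\xi_i|/c_1)\le e$.
\end{assumption}

We abbreviate
\[
b=\zeta\vee c_1\sigma,\qquad \tau=\sqrt{\frac{Gn\log d}{m}} .
\]
All proofs are in Appendix~\ref{app}.

\subsection{Error bound analysis}

We begin with the sparse component.

\begin{theorem}\label{thm:S}
Suppose Assumptions \ref{as2} and \ref{as3} hold, and
\begin{equation}\label{eq:lam2}
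\lambda_2\ge42\,\frac{a_2+\zeta}{a_2+1}\,\frac bN\Big(\log d+\frac{\nu n}{|\I|}\Big).
\end{equation}
Then, with probability at least $1-1/d$, every minimizer has $\hat S=0$. In particular, $\|\hat S-S_0\|_F^2\le\zeta^2s_0$.
\end{theorem}

The estimation of $L_0$ is thus a matrix completion problem in which at most $s_0$ observations are biased.

\begin{theorem}\label{thm:L}
Suppose Assumptions \ref{as1}--\ref{as3} and \eqref{eq:lam2} hold, $Gn\ge m\log d$, and
\begin{equation}\label{eq:lam1}
\lambda_1\ge58\,\frac{a_1+\zeta\sqrt{m_1m_2}}{a_1+1}\,\frac{b\tau}{N}.
\end{equation}
Then, with probability at least $1-3/d$, every minimizer satisfies
\begin{multline}\label{eq:main}
\frac{\|\hat L-L_0\|_F^2}{m_1m_2}\le
\min\Big\{2\nu\beta\lambda_1\Phi_{a_1}(L_0),\ 6\nu^2\beta^2\rank(L_0)\lambda_1^2\frac{(a_1+1)^2}{a_1^2}m_1m_2\Big\}\\
+56\,\nu\zeta b\,\frac{s_0\log d}{n}+\frac{8\zeta^2s_0}{m_1m_2}.
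\end{multline}
\end{theorem}

To read off rates, take equality in \eqref{eq:lam1} and put $r=\rank(L_0)$, $\rho=b\sqrt{Gd\log d/n}$ and $q=1+\zeta\sqrt{m_1m_2}/a_1$. The penalty $\Phi_{a_1}(L_0)$ is at most $\frac{a_1+1}{a_1}\|L_0\|_*$ and at most $rf_{a_1}(\zeta\sqrt{m_1m_2})$. Hence the minimum in \eqref{eq:main} is at most an absolute constant times
\[
\min\Big\{\nu q\rho\,\frac{\|L_0\|_*}{\sqrt{m_1m_2}},\ \ \nu^2q^2r\rho^2,\ \ \nu\zeta r\rho\Big\}.
\]
The first term is the rate given in \cite{ZZWL} for approximately low-rank matrices. The other two are the rates for exactly low-rank matrices, for larger and smaller $a_1$ respectively.

\begin{remark}
Theorem~\ref{thm:S} also implies the upper bound on the number of non-zero entries of $\hat S$ in \cite[Section 3.2]{ZZWL}. It shows, however, that guarantees in this range of $\lambda_2$ say nothing about locating the corruptions. The simulations in \cite{ZZWL}, which do locate them, report values of $\lambda_2$ far below $(\log d)/N$.
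\end{remark}

\subsection{Comparison with the original bounds}\label{sec:compare}

The bounds in \cite{ZZWL} are stated for $n\gtrsim d\log d$ and the tuning
\begin{equation}\label{eq:tuning}
\lambda_1\ge C(\sigma\vee\zeta)\frac{a_1+\zeta\sqrt{m_1m_2}}{a_1+1}\sqrt{\frac{Gd\log d}{m_1m_2n}},\qquad
\lambda_2\ge C(\sigma\vee\zeta)\frac{a_2+\zeta}{a_2+1}\,\frac{\log d}{N}.
\end{equation}
We have written these conditions as the proofs there use them, with $C$ sufficiently large. The statements there absorb $C$ and the factor $(a_2+\zeta)/(a_2+1)\le1\vee\zeta$ into $\mathcal O(\cdot)$. With
\[
\Delta_{S_0}=C_1s_0(\sigma\vee\zeta)^2\frac{\log d}{N}+C_2\min\Big\{\lambda_2\phi_{a_2}(S_0),\ Ns_0\lambda_2^2\frac{(a_2+1)^2}{a_2^2}\Big\},
\]
the bounds read
\begin{align}
\|\hat S-S_0\|_F^2&\le N\Delta_{S_0},\label{eq:origS}\\
\frac{\|\hat L-L_0\|_F^2}{m_1m_2}&\le C_4\nu\beta\Delta_{S_0}+\frac{4\zeta^2s_0}{m_1m_2}+C_6\nu\zeta^2\sqrt{\frac{\log d}{n}}\notag\\
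&\qquad+C_5\nu\beta\min\Big\{\lambda_1\Phi_{a_1}(L_0),\ \beta\rank(L_0)\lambda_1^2\frac{(a_1+1)^2}{a_1^2}m_1m_2\Big\}.\label{eq:origL}
\end{align}
The stated probabilities are $1-2/d$ and $1-(\kappa+3)/d$, for a universal constant $\kappa$. Our theorems give both bounds, and show that the terms carrying $C_2$ and $C_6$ can be deleted.

\begin{corollary}\label{cor}
Suppose Assumptions \ref{as1}--\ref{as3} hold and, for some $K\ge1$,
\begin{equation}\label{eq:range}
K^{-1}d\log d\le n\le K\nu^{-1}|\I|\log d .
\end{equation}
There are constants $C$ and $C_4$, depending only on $c_1$ and $K$, such that \eqref{eq:tuning} implies the following, with $C_1=2$, $C_5=6$ and $C_2=C_6=0$.
\begin{enumerate}
\item[(i)] The bound \eqref{eq:origS} holds with probability at least $1-1/d$.
\item[(ii)] The bound \eqref{eq:origL}, with the second entry of its minimum multiplied by $\nu$, holds with probability at least $1-3/d$.
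\end{enumerate}
\end{corollary}

Corollary~\ref{cor} differs from the printed statement in two places. The first is the upper limit on $n$. It appears in \cite[condition (20)]{KLT} and enters \cite{ZZWL} tacitly, through the use of \cite[Lemma 10]{KLT}. It holds with $K=2\nu$ whenever $N\le m_1m_2$, and Theorems~\ref{thm:S} and \ref{thm:L} cover all larger $n$ by increasing $\lambda_2$. The second is the factor $\nu^2$ in the rank term, which agrees with \cite[Theorem 2]{ZWL} and amounts to letting $C_5$ depend on the constant $\nu$. No proof can avoid either change.

\begin{proposition}\label{prop}
Let $m_1=m_2=m\to\infty$ through even integers, and fix $\nu$ and any values of the constants in \eqref{eq:tuning}--\eqref{eq:origL}.
\begin{enumerate}
\item[(i)] If $n/(m^2\log d)\to\infty$, there are instances with uniform sampling and tuning \eqref{eq:tuning} for which neither \eqref{eq:origS} nor \eqref{eq:origL} holds with probability tending to one.
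\item[(ii)] If $C_5<\nu/1600$, there are instances satisfying Assumptions \ref{as1}--\ref{as3}, \eqref{eq:tuning} and \eqref{eq:range} for which \eqref{eq:origL} fails with probability at least $1/2$ for all large $m$.
\end{enumerate}
\end{proposition}

\section{Conclusion and future work}

The error bounds for TL1-regularized RPCA follow from a one-entry comparison, a singular value inequality and one exponential moment. Since only \eqref{eq:f} is used, the argument extends to other Lipschitz penalties with a linear lower bound on the feasible range, including the nuclear and $\ell_1$ norms. We have not treated the separate bound on $\rank(\hat L)$ in \cite[Section 3.2]{ZZWL}. A natural next step is to analyze smaller values of $\lambda_2$, for which $\hat S$ is not zero.

\appendix
\section{Theoretical proofs}\label{app}

Besides the duality $\langle A,B\rangle\le\|A\|\|B\|_*$, we use three classical inequalities \cite{bhatia,HJ}.
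\begin{itemize}
\item Weyl: $\sigma_{j+r}(A-B)\le\sigma_j(A)+\sigma_{r+1}(B)$ for $j\ge1$ and $r\ge0$.
\item Mirsky: $\sum_j(\sigma_j(A)-\sigma_j(B))^2\le\|A-B\|_F^2$.
\item Golden--Thompson: $\tr e^{U+V}\le\tr(e^Ue^V)$ for real symmetric $U$ and $V$.
\end{itemize}

\subsection{Auxiliary lemmas}

The first lemma is deterministic. Its first bound is obtained as in \cite{ZZWL}. The second replaces the projection argument used there.

\begin{lemma}\label{lem:pen}
Let $\|A\|,\|B\|\le R$, $r=\rank(B)$ and $\mu=(a+1)/(a+R)$. Then
\[
\mu\|A-B\|_*+\Phi_a(B)-\Phi_a(A)\le\min\Big\{2\Phi_a(B),\ \frac{a+1}{a}\sqrt{6r}\,\|A-B\|_F\Big\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:f}, $\mu\|A-B\|_*\le\mu\|A\|_*+\mu\|B\|_*\le\Phi_a(A)+\Phi_a(B)$, which is the first bound.

For the second, apply Cauchy--Schwarz to the $2r$ largest singular values of $A-B$, and Weyl's inequality $\sigma_{j+r}(A-B)\le\sigma_j(A)$ to the others. With \eqref{eq:f}, this gives
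\[
\mu\|A-B\|_*\le\frac{a+1}{a}\sqrt{2r}\,\|A-B\|_F+\sum_{j>r}f_a(\sigma_j(A)).
\]
The Lipschitz bound in \eqref{eq:f}, Cauchy--Schwarz and Mirsky's inequality, applied to the indices $j\le r$, give
\[
\Phi_a(B)-\Phi_a(A)\le\frac{a+1}{a}\sqrt r\,\|A-B\|_F-\sum_{j>r}f_a(\sigma_j(A)).
\]
Add the two inequalities and use $1+\sqrt2\le\sqrt6$.
\end{proof}

The next lemma is a standard application of the method of Ahlswede and Winter \cite{AW}. It will control both the noise and the sampling.

\begin{lemma}\label{lem:mgf}
Suppose Assumption \ref{as1} holds and $Gn\ge m\log d$. Let $\eta_i$ be i.i.d.\ centered variables, independent of the $T_i$, with $\E e^{|\eta_i|}\le e$. Then $X=\sum_{i\in\Omega}\eta_iT_i$ satisfies $\E\,d^{\|X\|/\tau}\le d^3$.
\end{lemma}

\begin{proof}
Put $\theta=(\log d)/\tau\le1$ and $H_i=\left(\begin{smallmatrix}0&T_i\\T_i^\top&0\end{smallmatrix}\right)$. Then $\|H_i\|=1$, and $\E H_i^2$ is diagonal with the row and column sums of $(\pi_{kl})$ as its entries. For $|x|\le1$, the power series gives $e^{\eta x}\le1+\eta x+(e^{|\eta|}-1)x^2$. Hence
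\[
\E e^{\theta\eta_iH_i}\preceq I+2\theta^2\,\E H_i^2\preceq(1+2\theta^2G/m)I .
\]
The largest eigenvalue of $\sum_i\eta_iH_i$ is $\|X\|$. Removing one summand at a time by Golden--Thompson and independence, we obtain
\[
\E e^{\theta\|X\|}\le\E\tr\exp\Big(\theta\sum_{i\in\Omega}\eta_iH_i\Big)\le d\,e^{2n\theta^2G/m}=d^3.\qedhere
\]
\end{proof}

We now prove restricted strong convexity. Inequality \eqref{eq:swap} below merges the usual symmetrization and contraction steps \cite{LT}. That contraction tolerates an arbitrary additive term is known from Meir and Zhang \cite{MZ}. Keeping a negative term inside the supremum is the idea behind offset Rademacher complexities \cite{LRS}, where that term is quadratic. Here it is the nuclear norm.

\begin{lemma}\label{lem:rsc}
Suppose Assumption \ref{as1} holds and $Gn\ge m\log d$. With probability at least $1-1/d$, every $A\in\mathbb R^{m_1\times m_2}$ satisfies
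\[
n\|A\|_{L_2(\Pi)}^2\le\sum_{i\in\Omega}\langle T_i,A\rangle^2+25\,\tau\|A\|_\infty\|A\|_* .
\]
\end{lemma}

\begin{proof}
All maxima are over the cube $\|A\|_\infty\le1$. Let $T\sim\Pi$, let $\epsilon$ be an independent uniform sign, and let $g$ be a continuous function on the cube. We claim that
\begin{equation}\label{eq:swap}
\E\max_A\big\{g(A)+\|A\|_{L_2(\Pi)}^2-\langle T,A\rangle^2\big\}\le\E\max_A\big\{g(A)+4\epsilon\langle T,A\rangle\big\}.
\end{equation}
Let $B=B(T)$ attain the maximum on the left, and let $B'$ be a copy of $B$ independent of $T$. Then $\E g(B)=\E g(B')$ and $\E\|B\|_{L_2(\Pi)}^2=\E\langle T,B'\rangle^2$. Since $t\mapsto t^2$ is $2$-Lipschitz on $[-1,1]$, the left side of \eqref{eq:swap} equals
\[
\E\Big[\frac{g(B)+g(B')}2+\langle T,B'\rangle^2-\langle T,B\rangle^2\Big]
\le\frac12\,\E\Big[g(B)+g(B')+4\,|\langle T,B'-B\rangle|\Big].
\]
Whatever the sign of $\langle T,B'-B\rangle$, the last bracket is at most
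\[
\max_A\{g(A)+4\langle T,A\rangle\}+\max_A\{g(A)-4\langle T,A\rangle\}.
\]
This proves \eqref{eq:swap}.

Now define
\[
Z=\max_A\Big\{\sum_{i\in\Omega}\big(\|A\|_{L_2(\Pi)}^2-\langle T_i,A\rangle^2\big)-24\tau\|A\|_*\Big\}.
\]
Taking $A=0$ shows that $Z\ge0$. Apply \eqref{eq:swap} to each summand in turn, conditionally on all the other variables. With $X=\sum_{i\in\Omega}\epsilon_iT_i$ for independent uniform signs $\epsilon_i$, this gives the first step in
\[
\E Z\le4\,\E\max_A\big\{\langle X,A\rangle-6\tau\|A\|_*\big\}
\le d^2\tau\,\E\big(\|X\|/\tau-6\big)_+
\le d^2\tau\,\E\,d^{\|X\|/\tau-6}\le\frac\tau d .
\]
The second step uses duality and $\|A\|_*\le m_1m_2\le d^2/4$. The third uses $x_+\le d^x$, and the last is Lemma~\ref{lem:mgf}.

By Markov's inequality, $Z\le\tau$ with probability at least $1-1/d$. If $\|A\|_\infty=1$, then $\|A\|_*\ge1$, so on this event $Z\le\tau\|A\|_*$ and the asserted inequality holds for $A$. Both of its sides are homogeneous of degree two, so it holds for all $A$.
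\end{proof}

\subsection{Proof of Theorem \ref{thm:S}}

\begin{proof}
Let $w_{kl}=\sum_{i:\,T_i=E_{kl}}(1+|\xi_i|/c_1)$. By Assumption~\ref{as3}, $\E e^{w_{kl}}\le e^2$ on $\tilde\I$, while on $\I$,
\[
\E e^{w_{kl}}\le\big(1+(e^2-1)\pi_{kl}\big)^n\le e^{7n\pi_{kl}}.
\]
By Markov's inequality and a union bound, the event
\begin{equation}\label{eq:load}
w_{kl}<7(\log d+n\pi_{kl})\qquad\text{for all }(k,l)
\end{equation}
fails with probability at most $m_1m_2e^2d^{-7}\le1/d$.

Suppose that \eqref{eq:load} holds and that $s=\hat S_{kl}\ne0$. Let $S'$ be $\hat S$ with this entry set to zero. For each observation at $(k,l)$, the number $y_i=Y_i-\hat L_{kl}$ satisfies $|y_i|\le3\zeta+\sigma|\xi_i|\le3b(1+|\xi_i|/c_1)$, and $y_i^2-(y_i-s)^2\le2|s||y_i|$. Therefore, by \eqref{eq:f}, Assumption~\ref{as2} and \eqref{eq:lam2},
\[
Q(\hat L,S')-Q(\hat L,\hat S)\le|s|\Big(\frac{6b\,w_{kl}}{N}-\lambda_2\frac{a_2+1}{a_2+\zeta}\Big)<0 .
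\]
This contradicts minimality, so $\hat S=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:L}}

\begin{proof}
By Lemma~\ref{lem:mgf} with $\eta_i=\xi_i/c_1$ and Markov's inequality, $\|\sum_{i\in\Omega}\xi_iT_i\|\le4c_1\tau$ with probability at least $1-1/d$. We work on the intersection of this event, the event \eqref{eq:load} and the event of Lemma~\ref{lem:rsc}. It has probability at least $1-3/d$, and on it $\hat S=0$.

Put $D=\hat L-L_0$, so that $\|D\|_\infty\le2\zeta$. Expanding $Q(\hat L,0)\le Q(L_0,0)$ gives
\[
\sum_{i=1}^N\langle T_i,D\rangle^2\le2\sum_{i=1}^N\big(\langle T_i,S_0\rangle+\sigma\xi_i\big)\langle T_i,D\rangle+N\lambda_1\big(\Phi_{a_1}(L_0)-\Phi_{a_1}(\hat L)\big).
\]
By duality, the indices in $\Omega$ contribute at most $8b\tau\|D\|_*$ to the right side. An index in $\tilde\Omega$, at position $(k,l)$, contributes at most $4\zeta b\,w_{kl}\le28\zeta b\log d$, because $\pi_{kl}=0$ in \eqref{eq:load}. By Lemma~\ref{lem:rsc}, the left side is at least $n\|D\|_{L_2(\Pi)}^2-50b\tau\|D\|_*$. Hence
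\[
n\|D\|_{L_2(\Pi)}^2\le58\,b\tau\|D\|_*+N\lambda_1\big(\Phi_{a_1}(L_0)-\Phi_{a_1}(\hat L)\big)+28\,\zeta b\,s_0\log d .
\]
We apply Lemma~\ref{lem:pen} with $A=\hat L$, $B=L_0$, $a=a_1$ and $R=\zeta\sqrt{m_1m_2}$, noting that \eqref{eq:lam1} says $58b\tau\le N\lambda_1\mu$. Put $x=\|D\|_F/\sqrt{m_1m_2}$. Assumption~\ref{as2} gives $x^2\le\nu\|D\|_{L_2(\Pi)}^2+4\zeta^2s_0/(m_1m_2)$, and so
\[
x^2\le\min\{2\nu\beta\lambda_1\Phi_{a_1}(L_0),\ ux\}+\delta,
\]
where
\[
u=\nu\beta\lambda_1\frac{a_1+1}{a_1}\sqrt{6m_1m_2\rank(L_0)},\qquad
\delta=28\,\nu\zeta b\,\frac{s_0\log d}{n}+\frac{4\zeta^2s_0}{m_1m_2}.
\]
Since $ux\le(u^2+x^2)/2$, the inequality $x^2\le ux+\delta$ implies $x^2\le u^2+2\delta$. This proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary \ref{cor} and Proposition \ref{prop}}

\begin{proof}[Proof of Corollary \ref{cor}]
Assumption~\ref{as1} remains true with $KG$ in place of $G$, and $KGn\ge m\log d$. We apply the theorems with this constant. Since
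\[
b\le(1\vee c_1)(\sigma\vee\zeta),\qquad \frac1m\le\frac d{m_1m_2},\qquad n\le N,\qquad \frac{\nu n}{|\I|}\le K\log d,
\]
condition \eqref{eq:tuning} implies \eqref{eq:lam2} and \eqref{eq:lam1} for a suitable $C=C(c_1,K)$. Part (i) follows because $2\log d\ge1$. For part (ii), \eqref{eq:range} gives $1/(m_1m_2)\le K(\log d)/n$. Thus $C_4\nu\beta\Delta_{S_0}=2C_4\nu s_0(\sigma\vee\zeta)^2(\log d)/n$ absorbs the second term of \eqref{eq:main} and half of the third.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Take $\sigma=0$, $\zeta=1$, $s_0=0$, $a_1=m$ and $N=n\ge m^2$. Let $L_0$ be the rank-one matrix equal to $1$ on the first $m/2$ rows and to $0$ elsewhere. Both sampling distributions below satisfy Assumption~\ref{as1} with $G=2$. For large $m$, any $\lambda_1\ge m^{-5/4}$ then meets the conditions on $\lambda_1$ in \eqref{eq:lam1} and \eqref{eq:tuning}. The right side of \eqref{eq:origL} is at most $4C_5\nu(\lambda_1m)^2+o(1)$.

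By \eqref{eq:f}, $\Phi_m(\hat L)\ge\|\hat L\|_F/2$. So if some feasible pair has $Q\le\lambda_1m/10$, then $\|\hat L\|_F\le m/5$. As $\|L_0\|_F=m/\sqrt2$, this implies
\begin{equation}\label{eq:bad}
\|\hat L-L_0\|_F^2/m^2>1/4 .
\end{equation}

(i) Take $\Pi$ uniform, $\lambda_2=C(\log d)/n$ and $\lambda_1=\max\{m^{-5/4},5\lambda_2m\}$. Then $Q(0,L_0)=\lambda_2m^2/2\le\lambda_1m/10$, so \eqref{eq:bad} holds surely. But $\lambda_1m\to0$, so \eqref{eq:origL} fails. The bound \eqref{eq:origS} asserts here that $\hat S=0$. The proof of Theorem~\ref{thm:L} uses \eqref{eq:lam2} only to obtain $\hat S=0$. Hence, if \eqref{eq:origS} held with probability tending to one, so would \eqref{eq:main}, contradicting \eqref{eq:bad}.

(ii) Take $\pi_{kl}=1/(\nu m^2)$ on the first $m/2$ rows and $\pi_{kl}=(2-1/\nu)/m^2$ elsewhere. Let $n=m^2$ and $\lambda_1=10/(\nu m)$, and let $\lambda_2$ satisfy \eqref{eq:tuning}. Assumption~\ref{as2} holds, and so does \eqref{eq:range} for large $m$. Since $\E Q(0,0)=1/(2\nu)$, we have $Q(0,0)\le1/\nu=\lambda_1m/10$ with probability at least $1/2$, and then \eqref{eq:bad} holds. The right side of \eqref{eq:origL} is at most $400C_5/\nu+o(1)$, which is eventually less than $1/4$.
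\end{proof}

\end{document}
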